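# The Group Lasso below the noise level: sharp limits and optimal weights for categorical data

Claude

*Autonomous unpublished manuscript*

## Abstract

The Group Lasso needs a penalty of order $\sigma\sqrt L$ to discard an irrelevant factor with $L$ levels. Recent guarantees for merging levels rest on an $\ell_\infty$ bound that permits the much smaller penalty $\sigma\sqrt{\log p}$. We ask what the estimator does at such penalties when $p\gg n$. For independent factors we prove that it ignores the reduction: below the noise level its path is asymptotically constant on the active factors.

This determines the best $\ell_\infty$ error that tuning can give, including the constant. With reference coding the error is of order $\sigma L^{3/2}/\sqrt n$, against $\sigma\sqrt{L\log p/n}$ for an orthogonal design. The optimal diagonal weights are the fourth roots of the level counts. A bounded error for $s$ active balanced factors requires $sL^2$ observations, and this threshold is sharp. We also show how the coding and the weights decide whether clustering the estimates finds the true partition.

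## 1 Introduction

A regression model with categorical predictors (factors) becomes interpretable when irrelevant factors are deleted and levels with equal effects are merged. This task is called *partition selection*. In high dimensions it has been approached by a nonconvex fusion penalty (Stokell et al., 2021) and by mixed integer programming (Behdin et al., 2026). A cheaper way is to compute the Group Lasso (Yuan and Lin, 2006) and cluster its coefficients, as in the GLAMER and PDMR algorithms (Nowakowski et al., 2021, 2022).

The theory of these two algorithms has an unusual feature. Standard analyses take the tuning parameter $\lambda$ above the noise level of a whole group, which is about $\sigma\sqrt L$ for $L$ normalized columns (Huang and Zhang, 2010; Lounici et al., 2011). Lemma 1 of Nowakowski et al. (2022) only needs $\lambda\asymp\sigma\sqrt{\log p}$, the noise level of single columns. For an orthogonal design it gives the $\ell_\infty$ error $\sigma\sqrt{L\log p/n}$. The bound is smallest when the weights are column norms raised to a power $q\in[1,2]$, and the authors suggest that these weights remain almost optimal when $p\gg n$.

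For $p\gg n$, however, a small penalty lets the inactive factors fit the noise. This leads to our question: **does lowering the penalty below the noise level still reduce the shrinkage of the active factors?**

Existing results on small penalties do not answer it. For Gaussian designs, Chinot et al. (2022, Theorem 3.4) bound the Euclidean error of the Group Lasso at every $\lambda$, but their bound is of order $\sigma$ and does not tend to zero. Bellec (2018) gives lower bounds on the prediction error. His large signal bias vanishes with $\lambda$, and his noise barrier is compatible with a small error in every coordinate.

It is known that many irrelevant features act as a ridge penalty on the minimum $\ell_2$-norm interpolator (Kobak et al., 2020; Zhou et al., 2020). It is also known that the Lasso with a Gaussian design has an effective threshold larger than $\lambda$ (Bayati and Montanari, 2012). Our first result is of this kind. Those analyses use an explicit formula for the estimator or a Gaussian design, and neither is available for dummy variables.

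We obtain the following results for independent factors.

1. At every $\lambda$ below the noise level $\lambda_0$, the active factors are estimated, to first order, as if the penalty were $\lambda_0$ and the inactive factors were absent (Theorem 1).

2. For reference coding we find the sharp sample size threshold and the exact worst-case $\ell_\infty$ error (Theorem 2). The lower bounds hold for all diagonal weights and for all $\lambda$ simultaneously. They are attained at $q=1/2$, outside the interval $[1,2]$.

3. When no level serves as a reference, we again find the exact error. It is smaller by a factor of order $\sqrt L$, and the best exponent is $q=2$ (Theorem 3).

4. For partition selection the right choice is $q=1$ without a reference level. Under the other choices that we study, the true model can be missed at every $\lambda$ even with far stronger separation (Theorem 4).

Section 2 gives the setting and Section 3 the results. Proofs are in the supplementary materials.

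## 2 Linear models and the estimator

There are $r$ factors with levels $0,1,\dots,L$, and we put $p=rL$. Observation $i\le n$ has level $\xi_{ik}$ of factor $k$. All $\xi_{ik}$ are independent, and $P(\xi_{ik}=j)=\pi_j$. For uniform $\pi$ this is the uncorrelated design in the simulations of Nowakowski et al. (2022).

Let $x_{j,k}\in\{0,1\}^n$ be the indicator of level $j$ of factor $k$, and let $X_k=[x_{0,k},\dots,x_{L,k}]$. The response is
$$
y=\mathring\mu\mathbf 1+\sum_{k=1}^r X_k\mathring\beta_k+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n).
$$
The noise is independent of the design, and $\mathring\beta_k=0$ outside a set $S$ of $s$ factors.

### 2.1 Notations

Put $\ell=\log p$, $n_j=n\pi_j$ and $n_{j,k}=\|x_{j,k}\|^2$. We write $a\lll b$ if $a\ell^m/b\to0$ for every fixed $m$. The symbol $\tilde o(b)$ denotes a quantity bounded in absolute value by a nonrandom $a\lll b$. Throughout we assume that
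$$
s\text{ is fixed},\qquad \max_j\pi_j/\min_j\pi_j\text{ is bounded},\qquad 1\lll L\lll n\lll p. \tag{A}
$$
For instance, one may take $L=n^a$ and $p=n^b$ with $0<a<1<b$. By Lemma 1 below, distinct columns then have inner products $o(n/L)$. So the design is *almost orthogonal* in the sense of Nowakowski et al. (2022).

Let $\Pi$ be the centring projection in $\mathbb R^n$. For a set $T$ of factors, $P_T$ is the projection onto the range of $\Pi X_T$. Besides the norms $\|\cdot\|$ and $|\cdot|_\infty$ we use
$$
\operatorname{osc}(v)=\max_k\max_{j,j'}|v_{j,k}-v_{j',k}|.
$$
Finally, $\Delta$ is the smallest nonzero difference between two true coefficients of the same factor.

### 2.2 The estimator

For $\lambda>0$ the weighted Group Lasso $\hat\beta(\lambda)$ is any minimizer, jointly with $\mu$, of
$$
\tfrac12\Big\|y-\mu\mathbf 1-\sum_kX_k\beta_k\Big\|^2+\lambda\sum_k\|W_k\beta_k\|,
\qquad \|W_k\beta_k\|^2=\sum_{j\in J}w_{j,k}^2\beta_{j,k}^2 .
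$$
In *reference coding*, $J=\{1,\dots,L\}$ and $\beta_{0,k}=\mathring\beta_{0,k}=0$. In *full coding*, $J=\{0,\dots,L\}$. The *oracle* $\tilde\beta(\lambda)$ solves the same problem with $\beta_k=0$ for $k\notin S$.

We leave the intercept free, as do Nowakowski et al. (2021). Their 2022 paper uses the same reference-coded estimator, except that it penalizes the intercept together with the first factor.

Positive weights are *admissible* if $w_k=(w_{j,k})_{j\in J}$ is a function of the level counts of factor $k$. The function may depend on $k$ and $n$, so all nonrandom weights are admissible. *Power weights* are $w_{j,k}=\|x_{j,k}\|^q$ with a fixed $q\in\mathbb R$ (and $1$ for an empty level). Their *noise level* is
$$
\lambda_0=\sigma\Big(\sum_{j\in J}n_j^{1-q}\Big)^{1/2}.
$$
For the default $q=1$ we have $\lambda_0\sim\sigma\sqrt L$.

PDMR applies complete linkage to each selected factor, with dissimilarities $|\hat\beta_{j,k}-\hat\beta_{j',k}|$. Performing all merges in order of height gives a nested family of models $\mathcal M(\lambda)$. An information criterion then chooses one of its members.

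## 3 Statistical properties of the Group Lasso

We first explain why the known $\ell_\infty$ bound cannot answer our question. For a design matrix $X$ it reads
$$
|\hat\beta-\mathring\beta|_\infty\le(1+a)\lambda/\zeta_{a,W},\qquad \lambda=a^{-1}\sigma x_W\sqrt{2\log(2p/\alpha)},
$$
with probability $1-\alpha$. Here $a\in(0,1)$, and $x_W$ is the largest ratio of a column norm to its weight. The cone invertibility factor $\zeta_{a,W}$ is the infimum of $|W^{-1}X^TXv|_\infty/|v|_\infty$ over all $v\ne0$ with
$$
\sum_{k\notin S}\|W_kv_k\|\le\sum_{k\in S}\|W_kv_k\|+a|Wv|_1 .
$$

**Proposition 1.** *Let $X$ be any $n\times p$ matrix with $p>n$, whose columns form groups of sizes $d_k$. Put $a_0=\sum_k\sqrt{d_k}/(p-n)$. For all weights and all $S\neq\emptyset$, we have $\zeta_{a,W}=0$ whenever $a\ge a_0$. Consequently, the bound above is never smaller than $\sigma\sqrt{2\log p}/(a_0x_M)$, where $x_M$ is the largest column norm.*

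For groups of size $L$ we have $1/a_0=\sqrt L(1-n/p)$. So when $p\gg n$, the bound is finite only for penalties above the noise level. To go below it we must study the estimator itself.

Each theorem below holds with probability tending to one, simultaneously for all $S$, $\mathring\beta$ and $\lambda$ to which it refers and for all minimizers. In particular, $\lambda$ may depend on the data and on $\mathring\beta$.

### 3.1 The path below the noise level

Let $D=L$ in reference coding and $D=\sqrt L$ in full coding, and put
$$
\Gamma=\sigma D\sqrt{L/n}.
$$
As we shall see, $\Gamma$ is the order of the worst-case shrinkage at $\lambda_0$.

**Theorem 1.** *Consider power weights and either coding.*

*(i) If $D^2\lll n$, then $\hat\beta(\lambda)=\tilde\beta(\lambda)$ for all $\lambda\ge(1+1/\ell)\lambda_0$.*

*(ii) If $LD^2\lll n$, then for all $\lambda>0$*
$$
\operatorname{osc}\Big(\hat\beta_S(\lambda)-\tilde\beta_S\big(\max(\lambda,\lambda_0)\big)\Big)=\tilde o(\Gamma).
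$$

Thus the inactive factors restore the part of the penalty that the user removes. This holds even as $\lambda\to0$, when the fit interpolates the data.

The main step of the proof is to minimize over the inactive factors and show that the remaining loss is locally quadratic (Lemma 2). Concentration of dummy variables is too weak for a union bound over a single net. We instead join each coefficient vector to zero through its binary expansion, so that large steps have few possible values. Along each step we condition on the current response and use the randomness left in the levels.

### 3.2 Estimation error and optimal weights

For reference coding define
$$
B_q=\Big(\pi_0^{-1}\sum_{j\ge1}\pi_j^{q}\sum_{j\ge1}\pi_j^{1-q}\Big)^{1/2}.
$$
Then $B_q\asymp L$, with $B_q=L$ for uniform $\pi$. The Cauchy–Schwarz inequality gives $B_q\ge B_{1/2}$.

**Theorem 2.** *Consider reference coding and fix $\delta\in(0,1)$. Put $B=B_q$ for power weights and $B=B_{1/2}$ for any other admissible weights.*

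*(i) Let $n\le(1-\delta)sB^2$. There is a set $S$ of $s$ factors, determined by the design, such that if $\mathring\beta_k=(0,\Delta,\dots,\Delta)$ for $k\in S$, then*
$$
|\hat\beta(\lambda)-\mathring\beta|_\infty\ge\delta\Delta/5\qquad\text{for all }\lambda,\Delta>0 .
$$

*(ii) Let $L^3\lll n$. There is a factor $k$, determined by the design, such that if $\mathring\beta_k=(0,\Delta,\dots,\Delta)$ with $\Delta\ge\sigma$ and no other factor is active, then*
$$
|\hat\beta(\lambda)-\mathring\beta|_\infty\ge(1-o(1))\,\frac{\sigma B}{\sqrt{n_0}}\qquad\text{for all }\lambda>0 .
$$

*(iii) Consider power weights, $n\ge(1+\delta)sB_q^2$ and $\lambda=\lambda_0(1-sB_q^2/n-1/\ell)^{-1/2}$. For every $\mathring\beta$ with at most $s$ active factors, $\hat\beta(\lambda)=\tilde\beta(\lambda)$ and*
$$
|\hat\beta(\lambda)-\mathring\beta|_\infty\le(1+o(1))\,\frac{\sigma B_q}{\sqrt{n_0}}\Big(1-\frac{sB_q^2}{n}\Big)^{-1/2}.
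$$

Parts (i) and (iii) locate a sharp threshold at $n=sB_q^2\asymp sL^2$, although the active factors have only $sL$ parameters. Below it the error grows in proportion to the signal, whatever the noise is.

For $L^3\lll n$, parts (ii) and (iii) solve the problem of optimal weights. The smallest worst-case error over all admissible weights and all ways of tuning is
$$
(1+o(1))\,\frac{\sigma}{n_0}\sum_{j\ge1}\sqrt{n_j}\;\asymp\;\frac{\sigma L^{3/2}}{\sqrt n},
$$
and it is attained by $w_{j,k}=n_{j,k}^{1/4}$. The same weights minimize the sample size threshold. For example, suppose that half of the levels are nine times as frequent as the others. Then $q=1$ needs asymptotically $1.25$ times as many observations as $q=1/2$, and $q=2$ needs about $5.7$ times as many.

The error is so large because the residuals sum to zero. The reference level alone must therefore balance the shrinkage of all the other levels. Full coding avoids this. For that coding put
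$$
G_q=\lambda_0\max_{j\ne j'}\big(n_j^{q-2}+n_{j'}^{q-2}\big)^{1/2}\asymp\sigma L/\sqrt n .
$$

**Theorem 3.** *Consider full coding and power weights. For $\lambda=(1+1/\ell)\lambda_0$ and every $\mathring\beta$ with at most $s$ active factors,*
$$
\operatorname{osc}(\hat\beta(\lambda)-\mathring\beta)\le(1+o(1))G_q .
$$
*If $L^2\lll n$, there is $\mathring\beta$ with one active factor for which this error is at least $(1-o(1))G_q$ for all $\lambda>0$. Moreover,*
$$
G_q\ge(1-o(1))G_2,\qquad G_2=\sigma\Big(2\sum_j1/n_j\Big)^{1/2}.
$$

So even in full coding, no tuning gives the rate $\sigma\sqrt{L\log p/n}$.

### 3.3 Partition selection

Shrinkage need not harm clustering if it preserves ties. The next theorem shows when it does so.

**Theorem 4.** *(i) Consider reference coding, $q=1$ and $L^3\lll n$. Let one factor be active, with effect $0$ on a set $I_0\ni0$ and effect $\Delta$ on its complement $I_1$. Suppose that $\sum_{j\in I_0}\pi_j\to1/4$ and $\Delta=c\,\sigma B_1/\sqrt{n_0}$ for a fixed $c\in(0,1)$. Then no family $\mathcal M(\lambda)$, $\lambda>0$, contains the true model.*

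*(ii) Consider full coding, $q=1$ and $L^2\lll n$. There is a constant $C_*$ such that $\mathcal M(2\lambda_0)$ contains the true model whenever*
$$
\Delta\ge C_*\sigma\sqrt{L\log p/n}\qquad\text{and}\qquad\min_{k\in S}\|\Pi X_k\mathring\beta_k\|\ge C_*\sigma\sqrt L .
$$

*(iii) Consider full coding, $q\ne1$ and $L^2\lll n$, and let $\pi_1=\pi_2=2\pi_0$. There is a model with one active factor and $\Delta\asymp\sigma L/\sqrt n$ that satisfies both conditions of (ii) but belongs to no family $\mathcal M(\lambda)$.*

In (i) and (iii), no information criterion and no grid of penalties can repair the failure. For the two-cluster model in (i), the first condition of (ii) implies the second. There, changing the coding alone lowers the required separation by a factor of order at least $L/\sqrt{\log p}$.

Full coding with $q=1$ is the standardized Group Lasso, recommended by Simon and Tibshirani (2012) and, for factors, by Detmer and Slawski (2018). Theorems 2 and 4 quantify its advantage. Software that orthonormalizes the centred groups computes this estimator and is not subject to Theorem 2.

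## 4 Conclusions

When $p\gg n$, the shrinkage of the Group Lasso cannot be tuned below its value at the noise level of a group. The coding and the weights are therefore decisive, and the orthogonal design is a poor guide to them. The best exponent is $1/2$ for estimation with a reference level, $2$ for estimation without one, and $1$ for preserving ties.

Our results are asymptotic and assume independent factors, Gaussian noise and a free intercept. Between the threshold $n\asymp L^2$ and $n\approx L^3$ we prove the upper bound in Theorem 2(iii), but no matching lower bound on the size of the error.

# Supplementary materials

## A Missing proofs

### A.1 Proof of Proposition 1

Let $u$ be an extreme point of $\{u:XW^{-1}u=0,\ |u|_\infty\le1\}$. The columns of $X$ with $|u_j|<1$ are linearly independent, so $|u|_1\ge p-n>0$. For $a\ge a_0$ we get
$$
\sum_k\|u_k\|\le\sum_k\sqrt{d_k}\le a|u|_1 .
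$$
Hence $v=W^{-1}u$ lies in the cone and in the kernel of $X$, and $\zeta_{a,W}=0$.

A coordinate vector of an active group always lies in the cone. This gives $\zeta_{a,W}\le x_Wx_M$ for all $a$, and the second claim follows. ∎

### A.2 Auxiliary results

From now on $\sigma=1$. Constants $C$ depend only on $s$, $q$, $\delta$ and the bound in (A). We put
$$
\tau=\sqrt{L\ell/n}=\tilde o(1),\qquad Z_k=\Pi\,[x_{j,k}/w_{j,k}]_{j\in J}.
$$

Let $\hat\theta$ be the residual vector divided by $\lambda$. The KKT conditions are
$$
\mathbf 1^T\hat\theta=0,\qquad\|Z_k^T\hat\theta\|\le1,\qquad
x_{j,k}^T\hat\theta=\frac{w_{j,k}^2\hat\beta_{j,k}}{\|W_k\hat\beta_k\|}\quad(j\in J,\ \hat\beta_k\ne0). \tag{1}
$$
The scaled oracle residual $\tilde\theta$ satisfies (1) for $k\in S$, and
$$
\tilde\theta=(\Pi-P_S)\varepsilon/\lambda+P_S\tilde\theta,\qquad
\Pi X_S(\tilde\beta_S-\mathring\beta_S)=P_S(\varepsilon-\lambda\tilde\theta). \tag{2}
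$$
All minimizers have the same residual. Therefore $\hat\beta=\tilde\beta$ if $\|Z_l^T\tilde\theta\|<1$ for all $l\notin S$. This is the usual witness argument (Wainwright, 2009).

Define
$$
K_S=\{\theta\perp\mathbf 1:\|Z_l^T\theta\|\le1\text{ for }l\notin S\},\qquad R_S=\sup_{\theta\in K_S}\|\theta\|,
$$
$$
F_\lambda(z)=\max_{\theta\in K_S}\{z^T\theta-\lambda\|\theta\|^2/2\}.
$$
The function $F_\lambda$ is convex and depends only on $\Pi z$. Its gradient $\theta_\lambda(z)$ is the projection of $z/\lambda$ onto $K_S$. Divide the objective by $\lambda$ and minimize over $\mu$ and the factors outside $S$. By duality, $\hat\beta_S$ minimizes
$$
F_\lambda(\varepsilon+f)+\sum_{k\in S}\|W_k\beta_k\|,\qquad f=\Pi X_S(\mathring\beta_S-\beta_S). \tag{3}
$$

We use three standard facts.

* **Matrix Chernoff inequality** (Tropp, 2012, Theorem 1.1). Let $A_i$ be independent positive semidefinite $d\times d$ matrices with $\|A_i\|\le b$ and $\sum\mathbb EA_i=mI$. For $0<t\le1$,
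$$P\Big(\Big\|\sum A_i-mI\Big\|>tm\Big)\le2d\,e^{-t^2m/(3b)}.$$

* **Talagrand's inequality** (Klein and Rio, 2005, Theorem 1.1). Let $Y$ be the norm of a sum of independent centred vectors, each of norm at most $b$. If the covariance matrix of the sum has norm at most $v$, then
$$P(Y\ge\mathbb EY+t)\le\exp\{-t^2/(2v+4b\,\mathbb EY+3bt)\}.$$

* **Stability of minimizers.** Let $\Psi$ be convex, and let $\Psi_0$ be $\alpha$-strongly convex with minimizer $f_0$. Suppose that $|\Psi-\Psi_0|\le\eta$ on the ball of radius $3\sqrt{\eta/\alpha}$ around $f_0$. Then $\Psi>\Psi(f_0)$ on its boundary, so all minimizers of $\Psi$ lie in the ball.

For coefficients $u$ on a set $T$ of factors, let $\phi_u=\sum_{k\in T}u_{\xi_k,k}$, where the $\xi_k$ are independent with law $\pi$. Part (c) of the next lemma is a quotient property in the sense of Wojtaszczyk (2010), with a sharp constant.

**Lemma 1.** *The following statements hold with probability tending to one.*

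*(a) For all $|T|\le s+1$ and all $u$, $\|X_Tu\|^2=(1+O(\tau))\,n\,\mathbb E\phi_u^2$. Consequently $n_{j,k}=(1+O(\tau))n_j$ and*
$$
\|\Pi X_Tu\|^2=(1+O(\tau))\,n\sum_{k\in T}\operatorname{Var}(u_{\xi_k,k}),\qquad
\operatorname{osc}(u)\le C\sqrt{L/n}\,\|\Pi X_Tu\|. \tag{4}
$$
*Moreover, $\|P_lP_T\|\le C\tau$ for $l\notin T$ and $|T|\le s$.*

*(b) We have $\|\Pi\varepsilon\|^2=n+\tilde o(n)$, $|\Pi\varepsilon|_\infty\le C\sqrt\ell$ and $\sum_ie^{8|\varepsilon_i|}\le Cn$. For all $S,j,k$, we have $\|P_S\varepsilon\|\le C\sqrt L$ and $|x_{j,k}^T\Pi\varepsilon|\le C\tau n_{j,k}$. For power weights,*
$$
\|Z_k\|\le C\lambda_0/\sqrt L,\qquad\|Z_k^T\varepsilon\|\le(1+\tilde o(1))\lambda_0 .
$$

*(c) For power weights, $R_S=(1+\tilde o(1))\sqrt n/\lambda_0$ for all $S$. For reference coding and admissible weights, there is a set $S$ of size $s$, determined by the design, such that*
$$
\frac{R_S}{\sqrt n}\le(1+\tilde o(1))\frac{\|w_k\|}{B\sqrt{n_0}}\qquad\text{for all }k\in S. \tag{5}
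$$

*Proof.* (a) The space of functions $\phi_u$ has an orthonormal basis consisting of the constant and of centred functions of single factors. The squares of these functions sum to $1+\sum_{k\in T}(1/\pi_{\xi_k}-1)\le CL$. The first claim follows from the matrix Chernoff inequality and a union bound over $T$. Minimizing both sides over constant shifts of $\phi_u$ gives (4). Polarization of (4) gives the last claim.

(b) The exponential sum is bounded by the law of large numbers. For power weights,
$$
\|Z_k\|^2\le\max_jn_{j,k}^{1-q}\le C\lambda_0^2/L,\qquad\|Z_k\|_F^2\le(1+\tilde o(1))\lambda_0^2 .
$$
The other claims follow from Gaussian concentration, conditionally on the design, and a union bound.

(c) Condition on all level counts, assuming that they satisfy (a). Let $m_0=\lceil L\sqrt{n/p}\rceil$, so that $m_0\lll L$ and $n\lll rm_0$. For each $k$, truncate the numbers $n_{j,k}/w_{j,k}^2$, $j\in J$, at the $m_0$-th largest of them. Call the results $a_{j,k}$ and put
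$$
t_k=\sum_{j\in J}a_{j,k},\qquad A_k=\frac1{t_k}\sum_{j\in J}\frac{a_{j,k}}{n_{j,k}}\,\Pi x_{j,k}x_{j,k}^T\Pi .
$$
The matrices $A_k$ are independent, $\|A_k\|\le1/m_0$ and $\operatorname{tr}A_k=1-O(1/L)$. Their laws are invariant under permutations of the observations, so $\mathbb EA_k=\Pi\operatorname{tr}A_k/(n-1)$. The matrix Chernoff inequality on $\mathbf 1^\perp$ gives
$$
\sum_kA_k\succeq(1-\tilde o(1))(r/n)\Pi .
$$
This remains true after removing any $s$ terms, since $s/m_0\lll r/n$. For $\theta\in K_S$ and $l\notin S$ we have $\theta^TA_l\theta\le1/t_l$. Hence
$$
R_S^2\le(1+\tilde o(1))\,n/\min_{l\notin S}t_l .
$$

For power weights $t_l=(1+\tilde o(1))\lambda_0^2$, which gives the upper bound on $R_S$. The lower bound holds because $(1-\tilde o(1))\Pi\varepsilon/\lambda_0\in K_S$ by (b). In reference coding $\lambda_0\|w_k\|=(1+\tilde o(1))B_q\sqrt{n_0}$, so (5) holds for every $S$.

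For other weights, let $S$ consist of the $s$ factors with the smallest $t_k$. Fewer than $m_0$ levels of a factor are changed by the truncation. The Cauchy–Schwarz inequality over the remaining levels gives
$$
\|w_k\|\sqrt{t_k}\ge(1-\tilde o(1))\sum_{j\ge1}\sqrt{n_j}=(1-\tilde o(1))B_{1/2}\sqrt{n_0}.
$$
This proves (5). ∎

The next lemma is the main step. Put $Q(f)=\varepsilon^Tf+\|f\|^2/2$.

**Lemma 2.** *Consider admissible weights and a nonrandom $V$ with $\sqrt L\le V\lll\sqrt{n/L}$. With probability tending to one, the following holds for all $S$, uniformly over $f$ in the range of $P_S$ with $\|f\|\le V$.*

*(a) For each $\lambda>0$ there is $c_\lambda\in[0,R_S/\|\Pi\varepsilon\|]$, not depending on $f$, such that*
$$
|F_\lambda(\varepsilon+f)-F_\lambda(\varepsilon)-c_\lambda Q(f)|\le\frac{R_S}{\sqrt n}\Big(C\ell^{3/2}V\sqrt L+\tilde o(V^2)\Big).
$$

*(b) For power weights, all $\lambda\le2\lambda_0$ and $\bar\lambda=\max(\lambda,\lambda_0)$,*
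$$
F_\lambda(\varepsilon+f)-F_\lambda(\varepsilon)=Q(f)/\bar\lambda+\tilde o(V^2/\lambda_0).
$$

*Proof.* The set $K_S$ and its radius $R=R_S$ depend only on the factors outside $S$. We condition on these factors and assume $R<\infty$. The event of Lemma 1 is used only in deterministic estimates.

*Step 1: a grid of penalties.* We have $|F_\lambda-F_{\lambda'}|\le|\lambda-\lambda'|R^2/2$ and $0\le F_\lambda(z)\le\|\Pi z\|^2/(2\lambda)$. Replace $\lambda$ by the nearest point of $\{i/(Rn):1\le i\le n^3\}$. When $\|\Pi z\|^2\le2n$, this changes $F_\lambda(z)$ by at most $CR/n=\tilde o(RV^2/\sqrt n)$. In case (b) it changes $\lambda$ by $\tilde o(\lambda_0)$. So it suffices to consider $\lambda$ in this grid.

*Step 2: a path to $f$.* Write $f=\Pi X_Sv$ with $\sum_j\pi_jv_{j,k}=0$ for each $k$. By (4),
$$
\|v\|\le\rho:=CV\sqrt{L/n}=\tilde o(1).
$$
Put $v^{-1}=0$. For $0\le m\le M=\lceil2\log_2n\rceil$, obtain $v^m$ by rounding the coordinates of $v$ towards zero to multiples of $2^{-m}\rho$. Then $v^m$ determines $v^{m-1}$, and $d^m=v^m-v^{m-1}$ satisfies $|d^m|_\infty\le2^{-m}\rho$.

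The integer vector $2^mv^m/\rho$ has squared norm, and hence $\ell_1$ norm, at most $4^m$. So the segment $[v^{m-1},v^m]$ belongs to a nonrandom family of at most $(CL)^{4^m}$ segments.

Replacing $v$ by $v^M$ changes both $F_\lambda$ and $c_\lambda Q$ by at most $CR/n$, so we may assume $v=v^M$. Every $d^m$, and every point $u$ of the polygonal path through the $v^m$, has norm at most $\rho$. Thus $\|X_Sd^m\|\le CV$ and $\|X_Su\|\le CV$.

At $z=\varepsilon+X_Su$ decompose the gradient as
$$
\theta_\lambda(z)=c(z)\Pi z+h(z),\qquad c(z)=z^T\theta_\lambda(z)/\|\Pi z\|^2 .
$$
Then $h(z)$ is orthogonal to $\mathbf 1$ and to $z$, $\|h(z)\|\le R$, and $0\le c(z)\le R/\|\Pi z\|$. Integration along the path gives
$$
F_\lambda(\varepsilon+f)-F_\lambda(\varepsilon)=\int c(z)\,z^T\Pi\,dz+\int h(z)^Tdz. \tag{6}
$$

*Step 3: the first integral.* The map $\theta_\lambda$ is $1/\lambda$-Lipschitz. Hence $z^T\theta_\lambda(z)=F_\lambda(z)+\lambda\|\theta_\lambda(z)\|^2/2$ is $2R$-Lipschitz, and $|c(z)-c(\varepsilon)|\le CRV/n$ on the path. Also $\int z^T\Pi\,dz=Q(f)$ and
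$$
|z^T\Pi X_Sd^m|\le\|P_Sz\|\,\|X_Sd^m\|\le CV^2 .
$$
So the first integral equals $c(\varepsilon)Q(f)+O(\ell RV^3/n)$, and this error is $\tilde o(RV^2/\sqrt n)$. We take $c_\lambda=c(\varepsilon)$.

*Step 4: fluctuations of the second integral.* Fix a segment from the nonrandom family and $t\in[0,1]$. Put
$$
u=v^{m-1}+td^m,\qquad z=\varepsilon+X_Su,\qquad g=X_Sd^m .
$$
The pairs $(z_i,g_i)$ are independent. Given $z$, the vector $h(z)$ is therefore fixed, while the $g_i$ are independent and bounded by $b_m=s2^{-m}\rho$. Let
$$
U_t=h(z)^T\big(g-\mathbb E[g\mid z]\big)/\|h(z)\|,
$$
with $U_t=0$ if $h(z)=0$. Hoeffding's lemma and Jensen's inequality give
$$
\mathbb E\exp\Big(a\int_0^1|U_t|\,dt\Big)\le2e^{a^2b_m^2/2}\qquad(a>0).
$$
So the integral exceeds $b_m\sqrt{2x}$ with probability at most $2e^{-x}$. Take $x=C4^m\ell$ and a union bound over $m$, the segments, the grid and $S$. With probability tending to one, all these integrals are at most $C\rho\sqrt\ell$. Their total contribution to (6) is at most
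$$
C\ell^{3/2}\rho\,\sup\|h(z)\|, \tag{7}
$$
where the supremum is over the path.

*Step 5: the conditional mean.* Put $\phi=\phi_u$ and $\psi=\phi_{d^m}$. Then $|\phi|\le s\rho\le1$, and $\mathbb E\phi^2$ and $\mathbb E\psi^2$ are at most $C\rho^2/L$. Treat $z_i$ as a constant and let $\omega=\exp(z_i\phi-\phi^2/2)$. By Bayes' formula,
$$
\mathbb E[g_i\mid z]=\mathbb E\psi+\operatorname{Cov}(\psi,\omega)/\mathbb E\omega .
$$
We have $\omega\ge e^{-|z_i|-1/2}$. Taylor's formula gives $|\omega-1|\le e^{2|z_i|}|\phi|$ and $|\omega-1-z_i\phi|\le e^{3|z_i|}\phi^2$. By the Cauchy–Schwarz inequality,
$$
\mathbb E[g_i\mid z]=\mathbb E\psi+z_i\operatorname{Cov}(\psi,\phi)+O\big(e^{4|z_i|}\rho^3/L\big).
$$
The first two terms form a vector in the span of $\mathbf 1$ and $z$, which is orthogonal to $h(z)$. Since $|z_i|\le|\varepsilon_i|+1$, Lemma 1(b) gives
$$
|h(z)^T\mathbb E[g\mid z]|\le CR\sqrt n\,\rho^3/L\le C\rho RV^2/\sqrt n .
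$$
The sum over the $O(\ell)$ segments is $\tilde o(RV^2/\sqrt n)$. Together with (7) and $\|h\|\le R$, this proves (a).

*Step 6: power weights.* For $\theta\perp\mathbf 1$,
$$
z^T\theta-\frac\lambda2\|\theta\|^2=\frac{\|\Pi z\|^2}{2\bar\lambda}-\frac{\bar\lambda}2\Big\|\theta-\frac{\Pi z}{\bar\lambda}\Big\|^2+\frac{\bar\lambda-\lambda}2\|\theta\|^2 .
$$
Compare the maximizer $\theta_\lambda(z)$ with $\theta'=(1-\tilde o(1))\Pi\varepsilon/\bar\lambda\in K_S$. We get
$$
\|\theta_\lambda(z)-\Pi z/\bar\lambda\|^2\le\|\theta'-\Pi z/\bar\lambda\|^2+(1-\lambda/\bar\lambda)(R^2-\|\theta'\|^2).
$$
On the path the first term is $\tilde o(n/\lambda_0^2)$. The second vanishes if $\lambda\ge\lambda_0$, and otherwise it is $\tilde o(n/\lambda_0^2)$ by Lemma 1(c). Hence
$$
\|h(z)\|=\tilde o(\sqrt n/\lambda_0),\qquad c(\varepsilon)=1/\bar\lambda+\tilde o(1/\lambda_0).
$$
Since $V\ge\sqrt L$, the term (7) is now $\tilde o(V^2/\lambda_0)$, and $|Q(f)|\le CV^2$. This proves (b). ∎

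**Lemma 3.** *Consider power weights and $\lambda\ge\lambda_0$. On the event of Lemma 1,*
$$
\|P_S\tilde\theta\|\le CD/\lambda_0,\qquad\|\Pi X_S(\tilde\beta_S-\mathring\beta_S)\|\le CD\lambda/\lambda_0 .
$$
*In reference coding, $\|P_S\tilde\theta\|^2\le(1+\tilde o(1))sB_q^2/\lambda_0^2$. In either coding there are numbers $c_k$, $k\in S$, such that for all $j\ge0$*
$$
\tilde\beta_{j,k}-\mathring\beta_{j,k}=c_k-\lambda\,x_{j,k}^T\tilde\theta/n_{j,k}+O(\tau+\tau\Gamma\lambda/\lambda_0). \tag{8}
$$
*The remainder in (8) is $\tilde o(\Gamma\lambda/\lambda_0)$.*

*Proof.* Let $a\perp\mathbf 1$. Then $P_ka=\sum_{j\ge0}x_{j,k}(x_{j,k}^Ta)/n_{j,k}$. Write $P_Sa=\sum_{k\in S}f_k$ with $f_k$ in the range of $P_k$. We have $P_ka-f_k=\sum_{l\ne k}P_kf_l$, so Lemma 1(a) gives
$$
\Big\|P_Sa-\sum_{k\in S}P_ka\Big\|\le C\tau\|P_Sa\|,\qquad\|P_Sa\|^2=(1+O(\tau))\sum_{k\in S}\|P_ka\|^2. \tag{9}
$$

Now $\|P_k\tilde\theta\|^2=\sum_j(x_{j,k}^T\tilde\theta)^2/n_{j,k}$. By (1), the levels in $J$ contribute at most $\max_jw_{j,k}^2/n_{j,k}\le CL/\lambda_0^2$. In reference coding,
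$$
|x_{0,k}^T\tilde\theta|=\Big|\sum_{j\ge1}x_{j,k}^T\tilde\theta\Big|\le\|w_k\|,
$$
so level $0$ contributes at most $(1+\tilde o(1))B_q^2/\lambda_0^2$. The norm bounds follow from (9) and (2).

For (8), apply (9) to $a=\Pi\varepsilon-\lambda\tilde\theta$. Then use (2), the second inequality in (4), and $|x_{j,k}^T\Pi\varepsilon|\le C\tau n_{j,k}$. Finally, $\tau\lll\Gamma$ because $1\lll D$. ∎

### A.3 Proof of Theorem 1

(i) Let $l\notin S$. By (2) and Lemmas 1 and 3,
$$
\|Z_l^T\tilde\theta\|\le\frac{\|Z_l^T\varepsilon\|}\lambda+\|Z_l\|\,\|P_lP_S\|\,\|P_S(\tilde\theta-\varepsilon/\lambda)\|
\le(1+\tilde o(1))\frac{\lambda_0}\lambda+CD\sqrt{\ell/n}<1 .
$$

(ii) By (i) we may assume $\lambda\le2\lambda_0$. Regard (3) as a convex function of $f$, minimizing the penalty over constant shifts in full coding. The oracle at $\bar\lambda$ minimizes $Q(f)/\bar\lambda$ plus the same penalty. This function is $1/\bar\lambda$-strongly convex, and its minimizer has norm at most $CD$ by Lemma 3.

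Apply Lemma 2(b) with $V=(C+1)D$, which is allowed because $LD^2\lll n$. On $\|f\|\le V$ the two objectives differ by a constant plus $\tilde o(D^2/\lambda_0)$. By stability, their minimizers are at distance $\tilde o(D)$. The claim follows from (4). ∎

### A.4 Proof of Theorem 2

(i) Take $S$ from Lemma 1(c), and suppose that $|\hat\beta-\mathring\beta|_\infty\le c\Delta$ with $c=\delta/5$. For $k\in S$, (1) and (5) give
$$
-x_{0,k}^T\hat\theta=\frac{\sum_{j\ge1}w_{j,k}^2\hat\beta_{j,k}}{\|W_k\hat\beta_k\|}\ge\frac{1-c}{1+c}\|w_k\|\ge(1-2c-o(1))R_SB\sqrt{n_0/n}.
$$
Since $\hat\theta\in K_S$, the sum of the left-hand sides over $k\in S$ is at most
$$
R_S\Big\|\Pi\sum_{k\in S}x_{0,k}\Big\|\le(1+o(1))R_S\sqrt{sn_0}.
$$
Hence $1-2\delta/5\le\sqrt{n/(sB^2)}+o(1)\le1-\delta/2+o(1)$, a contradiction.

(ii) Take $S=\{k\}$ from Lemma 1(c) with $s=1$, and put $c_*=\|w_k\|/(B\sqrt{n_0})$. Let $v=\mathring\beta_k-\beta_k$ and $f=\Pi X_kv$. Define $b$ in the range of $P_k$ by
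$$
x_{j,k}^Tb=B\sqrt{n_0}\,w_{j,k}^2/\|w_k\|^2\quad(j\ge1),\qquad x_{0,k}^Tb=-B\sqrt{n_0}.
$$
Since $v_0=0$ and $\|b\|^2=\sum_j(x_{j,k}^Tb)^2/n_{j,k}$, we have
$$
|b^Tf|\le B\sqrt{n_0}\,|v|_\infty,\qquad(1-o(1))B\le\|b\|\le CB. \tag{10}
$$
We linearize the penalty at a large signal, an idea also used by Bellec (2018):
$$
0\le\|W_k(\mathring\beta_k-v)\|-\|W_k\mathring\beta_k\|+c_*b^Tf\le\|w_k\|\,|v|_\infty^2/(2\Delta). \tag{11}
$$

Let $\Psi(f)$ be the objective (3) minus its value at $f=0$, divided by $c_*$. Let $\hat f$ and $\hat v$ correspond to its minimizer. Take $V=\ell^3L$. For $\|f\|\le V$, (4) shows that the right-hand side of (11) is at most $Cc_*\ell^6L^{7/2}/\sqrt n=c_*\tilde o(L^2)$. Also $|\varepsilon^Tf|\le CV\sqrt L=\tilde o(L^2)$. Lemma 2(a) and (5) therefore give
$$
\Psi(f)=\alpha\|f\|^2/2-b^Tf+\tilde o(L^2)\qquad(\|f\|\le V),
$$
where $\alpha=c_\lambda/c_*\in[0,1+o(1)]$. We consider two cases.

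*Case $\alpha\ge\ell^{-2}$.* Here $\|b/\alpha\|\le V/2$, and stability gives $\|\hat f-b/\alpha\|=\tilde o(L)$. So $b^T\hat f\ge(1-o(1))B^2$, and (10) yields the claim.

*Case $\alpha<\ell^{-2}$.* Here $\Psi(\hat f)\le\Psi(\ell^2b)\le-\ell^2B^2/3$. For a lower bound, use convexity and Lemma 2(a) with $V=\sqrt L$. For $\|f\|=\sqrt L$ they give
$$
\theta_\lambda(\varepsilon)^Tf\le F_\lambda(\varepsilon+f)-F_\lambda(\varepsilon)\le Cc_*\ell^{3/2}L .
$$
Thus $\|P_k\theta_\lambda(\varepsilon)\|\le Cc_*\ell^{3/2}\sqrt L$. By convexity, (10), (11) and $\|\hat f\|\le\sqrt n|\hat v|_\infty$,
$$
\Psi(\hat f)\ge-\big(C\ell^{3/2}\sqrt{Ln}+B\sqrt{n_0}\big)|\hat v|_\infty\ge-C\ell^{3/2}B\sqrt{n_0}\,|\hat v|_\infty .
$$
So $|\hat v|_\infty\ge\ell^{1/2}B/(C\sqrt{n_0})$, which is more than we need.

(iii) Let $E_S$ be the span of $\Pi\varepsilon$ and the vectors $\Pi x_{0,k}$, $k\in S$. We first show that, with probability tending to one,
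$$
\|Z_l^T\theta\|\le(1+\tilde o(1))\lambda_0\|\theta\|/\sqrt n\qquad\text{for all }S,\ l\notin S,\ \theta\in E_S. \tag{12}
$$
By Lemma 1 the spanning vectors are nearly orthogonal, and every unit $\theta\in E_S$ has $|\theta|_\infty\le C\tau$. Condition on values of $X_S$ and $\varepsilon$ with this property, and fix such a $\theta$. Since $\theta\perp\mathbf 1$, the vector
$$
\frac{\sqrt n}{\lambda_0}\big(x_{j,l}^T\theta/n_j^{q/2}\big)_{j\ge1}
$$
is a sum over the observations of independent centred vectors of norm at most $C\tau$. Its covariance matrix has trace at most $1$ and norm at most $C/L$. By Talagrand's inequality its norm is at most $1+\tilde o(1)$, except with probability $p^{-3s-5}$. A union bound over $S$, $l$ and a $1/n$-net of the unit sphere of $E_S$ proves (12).

By (2), (9) and the proof of Lemma 3, we can write $\tilde\theta=\theta'+\theta''$. Here $\theta'\in E_S$, $\theta''$ lies in the range of $P_S$, and
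$$
\|\theta''\|\le C(\sqrt L+\tau L)/\lambda_0\le C\sqrt{L\ell}/\lambda_0 ,
$$
where we used $n\ge L^2/C$. So $\|Z_l^T\theta''\|\le C\tau\sqrt\ell=\tilde o(1)$. By (2) and Lemma 3,
$$
\|\tilde\theta\|^2\le(1+\tilde o(1))\Big(\frac n{\lambda^2}+\frac{sB_q^2}{\lambda_0^2}\Big)=(1+\tilde o(1))\Big(1-\frac1\ell\Big)\frac n{\lambda_0^2}.
$$
Now (12) gives $\|Z_l^T\tilde\theta\|\le\sqrt{1-1/\ell}+\tilde o(1)<1$, so $\hat\beta=\tilde\beta$.

Finally, subtract (8) for level $0$ from (8) for level $j$. We obtain
$$
|\tilde\beta_{j,k}-\mathring\beta_{j,k}|\le\lambda\Big(\frac{\|w_k\|}{n_{0,k}}+\frac{w_{j,k}}{n_{j,k}}\Big)+\tilde o(\Gamma)=(1+o(1))\frac\lambda{\lambda_0}\frac{B_q}{\sqrt{n_0}}.\qquad∎
$$

### A.5 Proof of Theorem 3

The upper bound follows from Theorem 1(i) and (8), because $G_q\asymp\Gamma$ and (1) implies
$$
\Big|\frac{x_{j,k}^T\tilde\theta}{n_{j,k}}-\frac{x_{j',k}^T\tilde\theta}{n_{j',k}}\Big|\le\big(n_{j,k}^{q-2}+n_{j',k}^{q-2}\big)^{1/2}.
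$$

For the lower bound take $S=\{k\}$, and let $j,j'$ attain the maximum in $G_q$. Put $u=e_j/n_{j,k}-e_{j'}/n_{j',k}$ and $\mathring\beta_k=nu$. Consider the seminorm $N(v)=\min_c\|W_k(v-c\mathbf 1)\|$. Since $u$ has only two nonzero entries,
$$
N(u)=(1+o(1))\|W_ku\|=(1+o(1))G_q/\lambda_0,\qquad N(\mathring\beta_k)\asymp\sqrt L\,\|w_k\| .
$$

We may assume that $\operatorname{osc}(\hat\beta(\lambda)-\mathring\beta)\le G_q$. By Theorem 1(ii), the oracle at $\bar\lambda=\max(\lambda,\lambda_0)$ then has $\operatorname{osc}(\tilde\beta-\mathring\beta)\le1$. So $N(\tilde\beta_k-\mathring\beta_k)\le\|w_k\|$. By (1), $\tilde\theta^TX_k\tilde\beta_k\ge N(\tilde\beta_k)$ and $|\tilde\theta^TX_kv|\le N(v)$ for all $v$. Therefore
$$
\tilde\theta^TX_k\mathring\beta_k\ge N(\mathring\beta_k)-2\|w_k\|,
$$
that is, $\tilde\theta^TX_ku\ge(1-o(1))G_q/\lambda_0$. Now (8) gives $\operatorname{osc}(\tilde\beta-\mathring\beta)\ge(1-o(1))G_q\bar\lambda/\lambda_0$. Theorem 1(ii) transfers this bound to $\hat\beta$.

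For the last claim, let $j_*$ maximize $n_j^{q-2}$. For every $j\ne j_*$ we have $(G_q/\lambda_0)^2\ge2n_j^{q-2}$. Hence
$$
G_q^2\ge2\sum_{j\ne j_*}n_j^{1-q}n_j^{q-2}=(1-o(1))G_2^2.\qquad∎
$$

### A.6 Proof of Theorem 4

Parts (i) and (iii) concern a single active factor $k$, and we omit its index on the coefficients. Let $\bar y_j$ be the mean response at level $j$. After adding a constant to $y$, we have $\bar y_j=\mathring\beta_j+O(\tau)$. If $\tilde\beta\ne0$, then (1) gives, for $j\in J$,
$$
\tilde\beta_j=\gamma_j(\bar y_j-\tilde\mu),\qquad\gamma_j=\big(1+\nu n_{j,k}^{q-1}\big)^{-1},\qquad\nu=\lambda/\|W_k\tilde\beta\|. \tag{13}
$$
For $\lambda>2\lambda_0$ we have $\hat\beta=\tilde\beta$. If this vector is zero, the active factor is discarded and there is nothing to prove.

(i) Consider the oracle at $\lambda\ge\lambda_0$ with $\tilde\beta\ne0$. All $\gamma_j$ have a common value $\gamma$. The residuals sum to zero, so
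$$
n_{0,k}(\tilde\mu-\bar y_0)=\lambda\,\frac{\sum_{j\ge1}n_{j,k}(\bar y_j-\tilde\mu)}{\big(\sum_{j\ge1}n_{j,k}(\bar y_j-\tilde\mu)^2\big)^{1/2}} .
$$
Put $t=\tilde\mu/\Delta$. Since $n_0\Delta\sim c\lambda_0\sqrt n$, this equation becomes, uniformly in $t$,
$$
(c+o(1))(t+o(1))=\frac\lambda{\lambda_0}\big(H(t)+o(1)\big),\qquad H(t)=\frac{3/4-t}{\sqrt{(3/4-t)^2+3/16}} .
$$
The function $H$ is decreasing, and $H(1/2)=1/2$. Choose $t_0\in(1/2,3/4)$ with $ct_0<H(t_0)$. For $t\le t_0$ the right-hand side is larger than the left. For $t\ge4/5$ the two sides have opposite signs. Hence $t_0<t<4/5$.

In units of $\gamma\Delta$ and up to $o(1)$, the estimates are therefore $-t$ on $I_0\setminus\{0\}$, zero at the reference level, and $1-t$ on $I_1$. Complete linkage first forms these three clusters. It then joins the reference level to $I_1$, because $1-t<1-t_0<t_0<t$. So the true partition never appears.

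It remains to treat $\lambda\le2\lambda_0$. For every $\mu$ we have $\|W_k(\bar y-\mu\mathbf 1)\|\ge\Delta\sqrt n/3$, and $\lambda_0=o(\Delta\sqrt n)$. So the oracle at $\max(\lambda,\lambda_0)$ is nonzero and has $\gamma\to1$. Since $\Delta\asymp\Gamma$, Theorem 1(ii) shows that $\hat\beta(\lambda)$ has the same description.

(ii) At $\lambda=2\lambda_0$ we have $\hat\beta=\tilde\beta$. For $k\in S$, Lemma 3 and (4) give
$$
\|W_k\tilde\beta_k\|\ge\|\Pi X_k\tilde\beta_k\|\ge(C_*-C)\sqrt L\ge\lambda,
$$
provided $C_*$ is large. Thus exactly the active factors are selected, and $\nu_k=\lambda/\|W_k\tilde\beta_k\|\le1$. By (1) and (8),
$$
(1+\nu_k)\tilde\beta_{j,k}=\mathring\beta_{j,k}+c_k+O(\tau).
$$
Dissimilarities within true clusters are at most $C\tau$. Those between true clusters are at least $\Delta/2-C\tau>C\tau$. So all correct merges, in all factors, precede all incorrect ones.

(iii) Let $\mathring\beta_0=\mathring\beta_1=\Lambda\Gamma$, $\mathring\beta_2=(1-\eta)\Lambda\Gamma$ and $\mathring\beta_j=0$ for $j>2$. We first choose a large constant $\Lambda$ and then a small constant $\eta\in(0,1/2)$. We have $\Delta=\eta\Lambda\Gamma$ and $\|\Pi X_k\mathring\beta\|\asymp\Lambda\sqrt L$, so both conditions of (ii) hold.

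Consider the oracle at $\lambda\ge\lambda_0$ with $\tilde\beta\ne0$. The intercept $\tilde\mu$ is a mean of the $\bar y_j$ with weights $n_{j,k}(1-\gamma_j)$. The ratios of these weights are bounded, so $\tilde\mu=o(\Gamma)$.

Comparing the objective with its value at $\beta=0$ gives $\|\Pi X_k\tilde\beta\|\le2\|P_ky\|\le C\Lambda\sqrt L$. The intercept is free, so with the seminorm $N$ of Section A.5,
$$
\|W_k\tilde\beta\|=N(\tilde\beta)\le C\sqrt L\,\|\Pi X_k\tilde\beta\|/\lambda_0\le C\Lambda L/\lambda_0 .
$$
Hence $x:=\nu n_1^{q-1}\ge1/(C\Lambda)$. By (13),
$$
\frac{\gamma_2}{\gamma_1}=1+o(1),\qquad\frac{\gamma_0}{\gamma_1}=\frac{1+x}{1+2^{1-q}x}+o(1).
$$
Since $q\ne1$, we can choose $\eta$ so that the last fraction differs from $1$ by at least $3\eta$ for all $x\ge1/(C\Lambda)$. Then
$$
|\tilde\beta_0-\tilde\beta_1|\ge(3\eta-o(1))\gamma_1\Lambda\Gamma,\qquad|\tilde\beta_1-\tilde\beta_2|=(\eta+o(1))\gamma_1\Lambda\Gamma .
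$$
So levels $0$ and $1$ cannot form a cluster while level $2$ is still a singleton. The true partition requires exactly this.

For $\lambda\le2\lambda_0$, Lemma 3 and (4) show that the oracle at $\max(\lambda,\lambda_0)$ has $\operatorname{osc}(\tilde\beta-\mathring\beta)\le C\Gamma$. For large $\Lambda$ it is therefore nonzero and has $\gamma_1\ge1/2$. By Theorem 1(ii), the last display also holds for $\hat\beta(\lambda)$. ∎
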